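# How far polynomial compressed sensing matrices can be improved by discarding columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeVore's compressed sensing matrix has $n=p^2$ rows and one column for each of the $N=p^{r+1}$ polynomials of degree at most $r$ modulo a prime $p$. It recovers the unit ball of $\ell_1$ with Euclidean error $O(\sqrt{r/p})$. We study how much can be gained, as the degree grows, by discarding columns. For $2\le r\le p^{1/20}$, every submatrix with at least $N^{0.999}$ columns has error at least $c(r/p)\sqrt{\log p/\log r}$, whatever the decoder. It therefore misses the Gelfand width by a factor of order at least $\sqrt{r/\log r}$. Conversely, for $0<\varepsilon<1$ and $160/\varepsilon\le r<p$, some submatrix with at least $N^{1-\varepsilon}$ columns has error at most $C(\varepsilon)(r/p)\sqrt{\log p}$. This submatrix is found by random selection, through a theorem on general binary matrices with small column overlaps.

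*Keywords:* Compressed sensing; Widths; Binary matrices; Polynomials over finite fields

## 1. Introduction

In compressed sensing, a vector $x\in\mathbb R^N$ is to be recovered from $\Phi x$, where $\Phi$ is an $n\times N$ matrix and $n$ is much smaller than $N$. A standard test of $\Phi$ is the largest Euclidean error that the best decoder makes on the unit ball of $\ell_1^N$. This error lies between $\rho(\Phi)$ and $2\rho(\Phi)$, where

$$\rho(\Phi):=\max\{\|x\|:\ \Phi x=0,\ \|x\|_1\le1\}. \tag{1.1}$$

Here and below, $\|\cdot\|$ is the Euclidean norm. The smallest possible value of $\rho$ is a Gelfand width. By results of Kashin [12] and Garnaev and Gluskin [9] (see also [8]),

$$\min_\Phi\rho(\Phi)\asymp\min\Big\{1,\sqrt{\log(N/n)/n}\Big\},\qquad N\ge2n. \tag{1.2}$$

We are concerned with the matrices of DeVore [7]. Let $F$ be the field with a prime number $p$ of elements, let $0<r<p$, and let $\mathbb P_r$ be the set of polynomials of degree at most $r$ over $F$. The matrix $\Phi^{p,r}$ has $n=p^2$ rows, indexed by $F\times F$. Its $N=p^{r+1}$ columns are the indicator vectors $v_Q$ of the graphs of the $Q\in\mathbb P_r$. DeVore proved that $p^{-1/2}\Phi^{p,r}$ has the restricted isometry property (RIP) of order about $p/r$, which gives $\rho\le C\sqrt{r/p}$. He suggested that stronger results might come from a direct spectral estimate, or from avoiding the RIP.

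For the whole matrix, no analysis can improve this order when $r$ divides $p-1$, as we shall see. One may, however, use only a set $S$ of the columns. If $\#S\ge N^{0.999}$ and $r\ge2$, the order of the width (1.2) is unchanged. We ask how well the best such submatrix $\Phi_S^{p,r}$ performs. Our two main theorems give

$$c\,\frac rp\sqrt{\frac{\log p}{\log r}}\ \le\ \min_{\#S\ge N^{0.999}}\rho(\Phi^{p,r}_S)\ \le\ C\,\frac rp\sqrt{\log p}. \tag{1.3}$$

The lower bound holds for $2\le r\le p^{1/20}$. The upper bound holds for $r_0\le r<p$, where $r_0$ is an absolute constant. In the common range, discarding columns squares DeVore's error bound up to logarithms, and no choice of columns does more. The width has order $\sqrt{r\log p}/p$, so the best submatrix loses a factor between $c\sqrt{r/\log r}$ and $C\sqrt r$.

The earlier guarantees known to us for these matrices, valid for all signals, remain at sparsity of order $p/r$; see [16] for a review of binary matrices. Larger sparsities are accessible for incoherent matrices when the support of the signal is random [3]. Other explicit matrices have the RIP beyond order $\sqrt n$ [4,15], but binary matrices do not [6]. We know of no earlier lower bound for all large submatrices of $\Phi^{p,r}$ beyond (1.2).

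Section 2 treats the whole matrix and explains why the RIP cannot yield (1.3). Section 3 proves the upper bound and Section 4 the lower bound. Section 5 describes what remains open.

## 2. Some simple results about the polynomial matrices

We first recall what $\rho$ means for sparse recovery. If $\rho(\Phi)\le1/(4\sqrt k)$, then $\ell_1$ minimization is a decoder $\Delta$ with

$$\|x-\Delta(\Phi x)\|\le C\sigma_k(x)_{\ell_1}/\sqrt k,\qquad x\in\mathbb R^N, \tag{2.1}$$

where $\sigma_k$ is the error of best $k$ term approximation [13]. Conversely, applying (2.1) to null vectors shows that it forces $\rho(\Phi)\le C/\sqrt k$, for any decoder. So the admissible range of $k$ has order $\rho^{-2}$.

The following example uses perfect powers, which also obstruct the Reed–Solomon condensers of [10].

**Proposition 2.1.** *We have $\rho(\Phi^{p,r})\le\sqrt{r/p}$. If $d\le r$ divides $p-1$, then $\rho(\Phi^{p,r})\ge\frac12\sqrt{d/p}$.*

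**Proof.** If $\Phi^{p,r}x=0$, taking the inner product with $v_Q$ gives $p|x_Q|\le r\|x\|_1$. Hence $\|x\|^2\le(r/p)\|x\|_1^2$.

For $y\in F$, let $t_y$ be the number of solutions of $a^d=y$, and let $v_y$ be the column of the constant polynomial $y$. Then

$$\sum_{b\in F}v_{(X+b)^d}=\sum_{y\in F}t_yv_y .$$

This relation is a null vector with $\|x\|_1=2p$ and $\|x\|^2=p+1+(p-1)d\ge pd$. $\square$

Discarding columns does not improve the order of the RIP. If $\#S\ge p^{j+2}$, then $p^2$ members of $S$ agree at $j$ given points. Summing $k\le p^2$ of these columns shows that the RIP constant of order $k$ for $p^{-1/2}\Phi_S^{p,r}$ is at least $(k-1)j/p$. When $j$ is proportional to $r$, this confines $k$ to $O(p/r)$. We therefore work directly with null spaces.

## 3. Discarding columns at random

In this section, $\Phi$ is any $n\times N$ matrix of zeros and ones with columns $v_Q$, $Q\in I$. We assume that each column has $w$ ones and that $v_Q\cdot v_R\le r$ for $Q\ne R$, where $r$ is an integer. We fix $0<\gamma\le1$ and suppose that

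$$r\ge40/\gamma,\qquad w\ge2r. \tag{3.1}$$

Then $n\ge80$. Also $N\le n^{r+1}$, because any $r+1$ of its ones determine a column. Put

$$s:=\lfloor\gamma r/8\rfloor\ge5,\qquad M:=n^s,\qquad D:=r/s\le10/\gamma,\qquad\kappa:=D/\log n .$$

Constants in this section depend only on $\gamma$. We use the standard equivalences between subgaussian tail, moment and exponential bounds [17, Sections 2.5–2.6].

The key point is that most columns have a partner whose overlaps with the other columns differ from their own by about $\sqrt r$, although the overlaps may be as large as $r$. We find partners by a density increment, related to the use of spread families in [2].

For nonempty $B\subset I$, let $m_B$ be the mean of its columns. Let $\lambda(B)\in[0,r]$ be the mean of $v_Q\cdot v_R$ over distinct $Q,R\in B$, with $\lambda(B)=0$ for a singleton. If $\#B\ge n$, then

$$\lambda(B)\le\|m_B\|^2\le\lambda(B)+1,\qquad 0\le m_B\cdot v_R\le r+1\quad(R\in I). \tag{3.2}$$

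Call $B$ *regular* if $\#B\ge M$ and

$$\lambda(E)\le\lambda(B)+\kappa\log(\#B/\#E)\quad\text{for all nonempty }E\subset B. \tag{3.3}$$

Every set with at least $M^2$ members contains a regular set. Indeed, take a subset maximizing $\lambda(B)+\kappa\log\#B$. It satisfies (3.3), and it has at least $M$ members because $\kappa\log M=r$.

Define $\beta_{Q,Q'}(R):=(v_Q-v_{Q'})\cdot v_R$ for $R\notin\{Q,Q'\}$, and $\beta_{Q,Q'}(R):=0$ otherwise. Thus $|\beta|\le r$.

**Lemma 3.1.** *There is a constant $C_1$ with the following property. If $B,B'$ are regular, and $Q,Q'\in B$ and $R\in B'$ are independent and uniform, then*

$$\mathbb E\exp\big(\beta_{Q,Q'}(R)^2/(C_1r)\big)\le2 .$$

**Proof.** Write $b=\#B$, $\lambda=\lambda(B)$ and $\xi_Q=v_Q-m_B$. Let $\lambda_Q$ be the mean overlap of $Q$ with the other members of $B$. Then

$$\lambda(B\setminus\{Q\})=\lambda+2(\lambda-\lambda_Q)/(b-2),$$

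so (3.3) gives

$$m_B\cdot v_Q\ge\lambda_Q\ge\lambda-\kappa/2,\qquad Q\in B. \tag{3.4}$$

*Step 1: concentration of $\xi_Q\cdot m_{B'}$.* By (3.2)–(3.4), every $E\subset B$ with $\#E\ge n$ satisfies

$$\|m_E-m_B\|^2\le\kappa\log(b/\#E)+\kappa+2 .$$

For $t>0$, let $E$ be the set where $\xi_Q\cdot m_{B'}\ge t$, or the set where it is at most $-t$. If $\#E\ge n$, then $t^2\le(r+1)\|m_E-m_B\|^2$, and so

$$\#E/b\le C\exp(-t^2/(Cr)).$$

This also holds if $\#E<n$, since then $\#E/b\le n^{1-s}$, and $E$ is empty for $t>r+1$. Hence

$$\|\xi_Q\cdot m_{B'}\|_{L_i}\le C\sqrt{ri},\qquad i\ge1. \tag{3.5}$$

*Step 2: the upper tail of overlaps within $B$.* Let $z$ be the overlap of a random pair of distinct members of $B$, and put $a_i:=\mathbb E\,z(z-1)\cdots(z-i+1)$. For an ordered $i$-tuple $P$ of distinct rows, let $B_P$ consist of the members of $B$ having ones in all these rows. Let $q_P\le(\#B_P/b)^2$ be the probability that the pair lies in $B_P$. Then

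$$a_i=\sum_Pq_P,\qquad a_{i+1}=\sum_Pq_P\,(\lambda(B_P)-i),$$

where the sums run over $P$ with $q_P>0$.

Let $i\ge1$. If $\#B_P\ge n^{-i}b$, then $\lambda(B_P)\le\lambda+Di$ by (3.3). The other tuples contribute at most $n^in^{-2i}r\le1$ to $a_{i+1}$. Thus $a_{i+1}\le(\lambda+Di)a_i+1$. Since $a_1=\lambda$, induction gives $a_i\le\prod_{j=0}^{i-1}(\lambda+1+Dj)$. Consequently,

$$\mathbb E(1+t)^z\le(1-Dt)^{-(\lambda+1)/D}\le e^{(\lambda+1)(t+Dt^2)},\qquad0\le t\le1/(2D).$$

If $u\ge0$ and $\lambda+1+u\le r$, Markov's inequality with $t=u/(4Dr)$ gives

$$\Pr(z\ge\lambda+1+u)\le e^{-ut+2Drt^2}=e^{-u^2/(8Dr)}. \tag{3.6}$$

For larger $u$ the event is empty.

*Step 3: the lower tail.* Put $Z:=\xi_Q\cdot\xi_{Q'}$. By (3.2) and (3.4),

$$Z\le v_Q\cdot v_{Q'}-\lambda+\kappa+1 .$$

The event $Q=Q'$ has probability at most $n^{-s}$, and $|Z|\le n$. So (3.6) gives $\|Z_+\|_{L_i}\le C\sqrt{ri}$ for $i\le s$. Now

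$$\mathbb EZ^i=\|\mathbb E\,\xi_Q^{\otimes i}\|^2\ge0 ,$$

and therefore $\mathbb E|Z|^i\le2\,\mathbb EZ_+^i$ for odd $i$. It follows that $\|Z\|_{L_i}\le C\sqrt{ri}$ for all $i\le s-1$. The same holds for the corresponding variable $Z'$ of $B'$.

*Step 4: conclusion.* Let $\xi'_R=v_R-m_{B'}$. For even $i\le s-1$,

$$\mathbb E(\xi_Q\cdot\xi'_R)^i=\langle\mathbb E\,\xi_Q^{\otimes i},\mathbb E\,(\xi'_R)^{\otimes i}\rangle\le\big(\mathbb EZ^i\ \mathbb E(Z')^i\big)^{1/2}.$$

With (3.5), this gives $\|\xi_Q\cdot v_R\|_{L_i}\le C\sqrt{ri}$. Since $|\beta_{Q,Q'}(R)|\le|\xi_Q\cdot v_R|+|\xi_{Q'}\cdot v_R|$, we obtain $\|\beta\|_{L_i}\le C\sqrt{ri}$ for these $i$. For $i\ge s$, the same bound follows from $|\beta|\le r$. Summing the exponential series proves the lemma. $\square$

We may assume $C_1\ge10/\gamma$, so that $\exp(\beta^2/(C_1r))\le M$ always.

**Lemma 3.2.** *Let $\omega$ be nonnegative weights on $I$, with sum at most one and maximum at most $M^{-3}$. There is a set $\mathcal Z\subset I$ with $\#\mathcal Z<M^2$ such that each $Q\notin\mathcal Z$ has a partner $Q^*\in\mathcal Z$ satisfying*

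$$\sum_R\omega(R)\exp\big(\beta_{Q,Q^*}(R)^2/(C_1r)\big)\le6. \tag{3.7}$$

**Proof.** Condition (3.7) is symmetric in the pair. Take a maximal set $\mathcal Z$ in which no two distinct members satisfy it. We need only bound $\#\mathcal Z$.

Suppose that $\#\mathcal Z\ge M^2$, and take a regular $B\subset\mathcal Z$. Let $f(R)$ be the mean of $\exp(\beta_{Q,Q'}(R)^2/(C_1r))$ over independent $Q,Q'\in B$. By Lemma 3.1, the set $\{f>2\}$ contains no regular set, so it has fewer than $M^2$ members. Hence

$$\sum_R\omega(R)f(R)\le2+M^2M^{-3}M=3.$$

Since $Q\ne Q'$ with probability at least $1/2$, some distinct pair in $B$ satisfies (3.7), a contradiction. $\square$

We now describe the large entries of any null vector by a short record, and show that a random set $S$ contains no large set with a short record. This way of counting goes back to [14,1]. The record is produced by multiplicative updates. Charging the updates at all scales to a single relative entropy is an idea used in [5].

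**Theorem 3.3.** *Assume (3.1). Form $S$ by keeping each column independently with probability $n^{-\gamma r}$. With probability at least $1-1/n$,*

$$\rho(\Phi_S)\le C(\gamma)\,\frac rw\sqrt{\log n}.$$

**Proof.** The maximum defining $\rho(\Phi_S)$ is attained at an extreme point, which has at most $n+1$ nonzero entries. Let $x$ be any null vector of $\Phi$ with $\|x\|_1\le1$ and at most $n+1$ nonzero entries. Put $\sigma_j=2^{-j}$ for $0\le j\le J$, where $8/w^2\le\sigma_J<16/w^2$. Note that $J+1\le n$.

*The procedure.* We maintain a set $\mathcal D$ of *settled* indices and a probability distribution $\pi$ on

$$\big(\{\pm\}\times(I\setminus\mathcal D)\big)\cup\{*\}.$$

The target distribution $\pi_x$ gives mass $|x_R|$ to $(\operatorname{sign}x_R,R)$ for $R\notin\mathcal D$, and gives the remaining mass to $*$. Initially $\mathcal D$ is empty and $\pi$ is uniform, so the relative entropy satisfies

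$$\mathrm{KL}(\pi_x\|\pi)\le\log(2N+1)\le2r\log n.$$

To settle $R$, we move the mass of $(\pm,R)$ to $*$ in both distributions. This does not increase the relative entropy. We also store the number $y_R$ obtained by rounding $x_R$ toward zero to a multiple of $n^{-3}$.

Starting at level $j=0$, we repeat the following round until level $J$ ends.

1. Let $\omega(R)=\pi(+,R)+\pi(-,R)$, with $\omega=0$ on $\mathcal D$. Settle every $R$ with $\omega(R)>M^{-3}$.
2. Apply Lemma 3.2 to the remaining weights, and settle the unsettled members of $\mathcal Z$. The set $\mathcal Z$, the partners and the order of settling are chosen by fixed rules.
3. For $Q\notin\mathcal D$, put $X_Q(\pm,R)=\pm\beta_{Q,Q^*}(R)$ and $X_Q(*)=0$. Define a prediction $y_Q$ by
$$(w-v_Q\cdot v_{Q^*})\,y_Q=-\sum_{R\in\mathcal D}y_R\,(v_Q-v_{Q^*})\cdot v_R-\mathbb E_\pi X_Q. \tag{3.8}$$
4. If $|x_Q-y_Q|>\sigma_j$ for some $Q\notin\mathcal D$, use one such $Q$ to update $\pi$ as described below. Otherwise level $j$ ends, and we pass to the next level.

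*The updates.* Since $(v_Q-v_{Q^*})\cdot\Phi x=0$, equation (3.8) also holds with $x,\pi_x$ in place of $y,\pi$. Hence

$$|x_Q-y_Q|\le4n^{-2}+\frac2w\,\big|\mathbb E_{\pi_x}X_Q-\mathbb E_\pi X_Q\big| .$$

As $4n^{-2}\le\sigma_j/2$, at an update the difference of expectations exceeds $w\sigma_j/4$ in modulus.

By (3.7), $\mathbb E_\pi\exp(X_Q^2/(C_1r))\le7$. Thus, for a constant $C_2$ and all real $t$,

$$\log\mathbb E_\pi e^{tX_Q}\le t\,\mathbb E_\pi X_Q+C_2rt^2 .$$

The update multiplies $\pi$ by $e^{tX_Q}$ and normalizes, where $t=\pm w\sigma_j/(8C_2r)$ has the sign of the difference of expectations. It changes the relative entropy by

$$-t\,\mathbb E_{\pi_x}X_Q+\log\mathbb E_\pi e^{tX_Q}\le-\frac{w^2\sigma_j^2}{64C_2r}.$$

So the procedure terminates. If $t_j$ updates occur at level $j$, then

$$\sum_jt_j\sigma_j^2\le Cr^2w^{-2}\log n. \tag{3.9}$$

*The count.* At the end of level $j$, let

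$$H_j:=\{R\in\mathcal D:y_R\ne0\}\cup\{Q\notin\mathcal D:|y_Q|>\sigma_j\}.$$

Then $\{Q:|x_Q|>2\sigma_j\}\subset H_j\subset\operatorname{supp}x$.

Without knowing $x$, we can replay the procedure and find $H_j$ from the following record: the number $j$; the level, index and sign of each update; and each nonzero stored value, with its position in the sequence of settled indices. The collection of possible records does not depend on $S$.

Consider records with given $j$, with $T$ updates, and with $\#H_j=h>2DT$. Since $h\le n+1$, we have $T\le n$. There are at most $2n$ rounds, each settling at most $2M^3$ indices. At most $h$ stored values are nonzero, and each has at most $2n^3$ possibilities. So the number of these records is at most

$$(2nN)^T(1+8n^4M^3)^h\le n^{2rT}M^{4h}\le M^{5h}.$$

For each of them, $H_j\subset S$ with probability $n^{-\gamma rh}\le M^{-8h}$. Summing over $j,T,h$, the probability that this happens for any such record is at most $n(n+1)^2M^{-3}\le1/n$.

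Outside this event, every $x$ as above that is supported in $S$ satisfies $\#H_j\le2D(t_0+\dots+t_j)$ for all $j$. By (3.9),

$$\|x\|^2\le2\sigma_J+\sum_{j=0}^J16\sigma_j^2\,\#H_j\le\frac{32}{w^2}+C\sum_jt_j\sigma_j^2\le C\frac{r^2\log n}{w^2}.\qquad\square$$

**Corollary 3.4.** *If $0<\varepsilon<1$ and $160/\varepsilon\le r<p$, there is $S\subset\mathbb P_r$ with $\#S\ge N^{1-\varepsilon}$ and*

$$\rho(\Phi_S^{p,r})\le C(\varepsilon)\,\frac rp\sqrt{\log p}.$$

**Proof.** If $p<2r$, use $\rho\le1$. Otherwise apply Theorem 3.3 with $w=p$ and $\gamma=\varepsilon/4$. The expected size of $S$ is at least $N^{1-\varepsilon/2}$. By Chebyshev's inequality, $\#S\ge N^{1-\varepsilon}$ with probability at least $1/2$. $\square$

In terms of the dimensions, these submatrices satisfy (2.1) for

$$k\le c(\varepsilon)\,n\log n/\log^2(N/n).$$

The range in [7] is $k\le c\sqrt n\log n/\log(N/n)$.

## 4. A lower bound for all large submatrices

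We now write $\Phi=\Phi^{p,r}$ and regard measures on $\mathbb P_r$ as vectors in $\mathbb R^N$. Constants in this section are absolute. In the two lemmas we assume that $1000\le r\le p^{1/20}$ and that $p$ is sufficiently large.

The idea is to condition a distribution $\mu$ to agree with a polynomial $Q$ at a random point. On average, this moves $\Phi\mu$ by about $v_Q/p$. We can do this a multiple of $r$ times for each of about $\log p/\log r$ polynomials, and the initial and final distributions still differ by at most $2$ in $\ell_1$. To get an exact null vector, we must correct the errors using columns from $S$ alone. We measure the corrections by

$$\|g\|_*:=\|g\|_1+p\|g\|.$$

Let $\mu$ be a probability measure on $\mathbb P_r$. For $u,u'\in F\times F$, write $\mu[u]$ and $\mu[u,u']$ for the probabilities that the graph contains $u$, or both points. Put $\eta:=p^{-1/5}$, and call $u$ *good* for $\mu$ if $|p\mu[u]-1|\le\eta$. For good $u$, let $\mu_u$ be $\mu$ conditioned on the graph containing $u$. Define

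$$\mu^Q:=\frac1p\sum_u\mu_u,$$

where the sum is over the good points of the graph of $Q$.

**Lemma 4.1.** *Suppose that $\mu\le p^{r/100}/N$ pointwise. For each $Q\in\operatorname{supp}\mu$ there is a vector $g_Q$, supported in $\operatorname{supp}\mu$, such that*

$$v_Q/p=\Phi(\mu^Q-\mu+g_Q). \tag{4.1}$$

*These vectors can be chosen so that, when $Q$ has distribution $\mu$,*

$$\mathbb E\|g_Q\|_*\le Cp^{-1/10},\qquad\mathbb E(1-\|\mu^Q\|_1)\le\eta. \tag{4.2}$$

**Proof.** Let $m$ be the largest even integer not exceeding $r/2$. Under the uniform measure on $\mathbb P_r$, the values at any $2m$ distinct arguments are independent and uniform. With $L_m$ referring to this measure, Hölder's inequality and $m\ge r/4$ give

$$\mathbb E_\mu|X|\le p^{1/25}\|X\|_{L_m}. \tag{4.3}$$

Below, $(u,u')$ ranges over ordered pairs of points with different first coordinates.

*Step 1: most points are good.* Divide the pairs $\{a,b\}\subset F$ into $p$ matchings according to the value of $a+b$. For one matching, let $X(R)$ be a sum of functions of $(R(a),R(b))$, one for each pair, each bounded by $2$ and of uniform mean zero. The $m$th moment of $X$ is the same as for independent summands, so $\|X\|_{L_m}\le C\sqrt{rp}$.

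Choose these functions to be the centered signs of $\mu[u,u']-p^{-2}$. Applying (4.3) and summing over the matchings gives

$$\theta:=p^{-2}\sum_{u,u'}\big|\mu[u,u']-p^{-2}\big|\le Cp^{1/25}\sqrt{r/p}\le Cp^{-0.435}. \tag{4.4}$$

Taking marginals, we get $\sum_u|\mu[u]-1/p|\le2p\theta$. If $u$ is not good, then $\mu[u]\le(2/\eta)|\mu[u]-1/p|$. Hence

$$\sum_{u\text{ not good}}\mu[u]\le4p\theta/\eta\le\eta p. \tag{4.5}$$

This is the second assertion of (4.2). Since $\sum_u\mu[u]=p$, it also shows that at least $(1-2\eta)p^2$ points are good.

*Step 2: pairs of good points.* We claim that

$$\sum_{u,u'\text{ good}}\mu[u,u']^2\le1+\eta. \tag{4.6}$$

For good $u,u'$, put $f(u,u')=p^2\mu[u,u']$. Then $f\le2p$ and $\sum_{u'}f(u,u')\le2p^2$. Call the pair *heavy* if $f(u,u')>\tau:=2p^{1/25}$. Since $\sum\mu[u,u']\le p^2$, the pairs that are not heavy contribute at most $1+\tau\theta=1+o(\eta)$ to (4.6).

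Let $X(R)$ be the sum of $f$ over the heavy pairs in the graph of $R$, and put

$$V:=\mathbb E_\mu X=p^2\sum_{\text{heavy}}\mu[u,u']^2 .$$

The uniform mean of $X$ is at most $V/\tau$. Condition the uniform measure on the graph containing a given set of at most $2m-2$ points. Separating the pairs that use zero, one or two of these points, we find that the conditional mean of $X$ is at most

$$V/\tau+8mp+8m^2p\le V/\tau+4r^2p .$$

Expanding $X^m$ one factor at a time, as in [11], gives the same bound for $\|X\|_{L_m}$. Now (4.3) yields $V\le V/2+4r^2p^{26/25}$. Thus $V/p^2=o(\eta)$, which proves (4.6).

*Step 3: the correction.* Let $Y\subset L_2(\mu)$ be spanned by the rows of $\Phi$. It contains the constants. Let $\Pi$ be its reproducing kernel, so that

$$\sum_R\Pi(Q,R)\,y(R)\,\mu(R)=y(Q),\qquad y\in Y,\ Q\in\operatorname{supp}\mu .$$

We have $\mu^Q(R)=K(Q,R)\mu(R)$, where $K(Q,R)$ is the sum of $1/(p\mu[u])$ over the good points common to the two graphs. Put

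$$G:=\Pi/p-(K-1),\qquad g_Q(R):=G(Q,R)\mu(R).$$

The reproducing property, applied to each row, gives (4.1).

Let $Q,R$ be independent with distribution $\mu$. Then $\mathbb E\,\Pi^2=\dim Y\le p^2$. Since $K(Q,\cdot)-1\in Y$,

$$\mathbb E\,\Pi(K-1)=\mathbb EK(Q,Q)-1=\frac{\#\{u\text{ good}\}}p-1\ge(1-3\eta)p .$$

By (4.5), $\mathbb EK\ge1-\eta$. By (4.6),

$$\mathbb EK^2=\frac{\#\{u\text{ good}\}}{p^2}+\sum_{u,u'\text{ good}}\frac{\mu[u,u']^2}{p^2\mu[u]\mu[u']}\le2+C\eta .$$

Thus $\mathbb E(K-1)^2\le1+C\eta$, and

$$\mathbb EG^2\le1-2(1-3\eta)+1+C\eta\le C\eta .$$

Since $\mu\le p^{-2}$ pointwise, both $\|g_Q\|_1$ and $p\|g_Q\|$ are at most $\|G(Q,\cdot)\|_{L_2(\mu)}$. This proves the first assertion of (4.2). $\square$

We next repeat the conditioning $d:=\lfloor r/1000\rfloor$ times with the same $Q$. Each conditioning may multiply the density by $2p$. After averaging over the points, however, the cost is only $2r$, because distinct polynomials agree at most $r$ times.

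**Lemma 4.2.** *Let $\nu\le p^{r/200}/N$ be a probability measure. There are $Q\in\operatorname{supp}\nu$, a number $\alpha\in[d/(2p),d/p]$, a probability measure $\nu'\le r^{2d}\nu$ with $\nu'(Q)=0$, and a vector $g$ supported in $\operatorname{supp}\nu$, such that*

$$\alpha v_Q=\Phi(\nu'-\nu+g),\qquad\|g\|_*\le Cp^{-1/20}.$$

**Proof.** Draw $Q$ from $\nu$, and draw $a_1,\dots,a_d$ independently and uniformly from $F$. Start with $\mu_0=\nu$. If $u_{i+1}=(a_{i+1},Q(a_{i+1}))$ is good for $\mu_i$, let $\mu_{i+1}=(\mu_i)_{u_{i+1}}$. Otherwise stop, and set all later measures equal to zero.

Until the process stops, $\mu_i\le(2p)^d\nu\le p^{r/100}/N$, and $\mu_i$ is the conditional distribution of $Q$ given $u_1,\dots,u_i$. So Lemma 4.1 applies at each step. Moreover, the average of $\mu_{i+1}$ over $a_{i+1}$ is $(\mu_i)^Q$.

For fixed $Q$, let $\bar\mu_i$ be the average of $\mu_i$ over $a_1,\dots,a_d$. Averaging (4.1) and summing over the steps gives

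$$\alpha v_Q=\Phi(\bar\mu_d-\nu+\bar g),\qquad\alpha:=\frac1p\sum_{i=0}^{d-1}\|\bar\mu_i\|_1 ,$$

where $\bar g$ is the sum of the averaged corrections. By (4.2), the mean over $Q$ of $\|\bar g\|_*+1-\|\bar\mu_d\|_1$ is at most $Cdp^{-1/10}\le Cp^{-1/20}$. Fix a $Q$ for which this bound holds. The masses $\|\bar\mu_i\|_1$ are nonincreasing, so $\alpha\in[d/(2p),d/p]$.

If $R\ne Q$, then $\mu_d(R)$ vanishes unless $R$ agrees with $Q$ at every $a_i$. Hence

$$\bar\mu_d(R)\le(r/p)^d(2p)^d\nu(R)=(2r)^d\nu(R).$$

Also, every entry of $\bar\mu_d$ is at most $p^{r/100}/N\le p^{-4}$. Remove the entry at $Q$ from $\bar\mu_d$ and normalize to obtain $\nu'$. Then $\nu'\le2(2r)^d\nu\le r^{2d}\nu$ and $\|\bar\mu_d-\nu'\|_*\le Cp^{-1/20}$. Take $g=\bar g+\bar\mu_d-\nu'$. $\square$

**Theorem 4.3.** *There is an absolute $c>0$ such that, if $2\le r\le p^{1/20}$, every $S\subset\mathbb P_r$ with $\#S\ge N^{0.999}$ satisfies*

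$$\rho(\Phi^{p,r}_S)\ge c\,\frac rp\sqrt{\frac{\log p}{\log r}}.$$

**Proof.** We have $\#S/n\ge p^{0.99}$. So the result follows from (1.2) if $r<1000$ or if $p$ is bounded. We may therefore use the lemmas.

Let $h:=\lfloor\log p/\log r\rfloor$, and let $\nu_0$ be uniform on $S$. Then $\nu_0\le p^{r/500}/N$ and $r^{2dh}\le p^{r/500}$. Thus Lemma 4.2 can be applied $h$ times in succession. It gives probability measures $\nu_i\le p^{r/250}/N$ and relations

$$\alpha_iv_{Q_i}=\Phi(\nu_i-\nu_{i-1}+g_i),\qquad1\le i\le h .$$

The supports of the $\nu_i$ decrease, and $Q_i$ lies in the support of $\nu_{i-1}$ but not of $\nu_i$. Hence the $Q_i$ are distinct. With $e_Q$ denoting the coordinate vectors,

$$x:=\sum_{i=1}^h\alpha_ie_{Q_i}-\nu_h+\nu_0-\sum_{i=1}^hg_i$$

is a null vector supported in $S$. Since $h\le\log p$, for large $p$ we have

$$\|x\|_1\le hd/p+2+Chp^{-1/20}\le3$$

and

$$\|x\|\ge\frac{d\sqrt h}{2p}-2p^{-2}-Chp^{-21/20}\ge\frac{d\sqrt h}{4p}.$$

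As $d\ge r/2000$ and $h\ge\log p/(2\log r)$, the theorem follows. $\square$

For these dimensions, the width (1.2) is at most $C\sqrt{r\log p}/p$. Hence, in the range of Theorem 4.3, no pair consisting of $\Phi_S^{p,r}$ and a decoder is near optimal, in the sense of [7], with a constant smaller than $c\sqrt{r/\log r}$. Theorem 4.3 and Corollary 3.4, with $\varepsilon=1/1000$, together give (1.3).

## 5. Concluding remarks

The two sides of (1.3) differ by a factor $\sqrt{\log r}$, and we have not closed this gap. The exponents $1/20$ and $0.999$ were chosen for convenience. The proof does need $r$ to be small compared with $p$, because the corrections of Lemma 4.1 accumulate over a multiple of $r$ steps. We do not know whether the lower bound extends to all degrees.

The binary structure enters the upper bound through Lemma 3.1. If only the overlap bound $|\beta|\le r$ is used, the proof of Theorem 3.3 gives error $r^{3/2}\sqrt{\log p}/p$ for the polynomial matrices. This has the wrong power of $r$, and it gains nothing over Proposition 2.1 once $r\ge\sqrt p$. It would be interesting to know whether a similar saving is possible for incoherent matrices with arbitrary real entries.

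Finally, the columns in Corollary 3.4 are selected at random, so it is not a deterministic construction. Theorem 4.3 limits every rule of selection in its range, but an explicit set of polynomials that approaches the limit remains to be found.
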